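# Infinite Nonlinear Depth Is a Bottleneck of Width One

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of a neural network Gaussian process usually degenerates as depth grows. Agrawal, Papamarkou and Hinkle (2020) found that one hidden layer of finite width, a "bottleneck", lets a ReLU network carry information through infinitely many later layers, and they asked for a classification of activation functions in this limit. In this paper, we determine how far their example can be improved, over all activations with a linear envelope and all positive weight and bias variances. Either the nonlinearity of the layers is summable, and no bottleneck is needed, or only the norm of the bottleneck activations survives. In the second case every continuous limiting kernel has rank one, so the limiting network has no decision boundary. Our main theorem is a quantitative form of this obstruction. Whenever the limiting variance takes a continuum of values, a correlation of $1-\delta$ between two inputs of comparable variance forces white noise of relative variance at least $c\,\delta^3\sqrt{(1+\log\Lambda)/\Lambda}$, where $\Lambda$ is the weight variance times the squared slope of the envelope. Explicit Lipschitz activations show that the exponent $3$ and the dependence on $\Lambda$ are each optimal.

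## 1 Introduction

A Bayesian neural network with infinitely wide hidden layers is a Gaussian process, called a neural network Gaussian process or NNGP (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). Its kernel obeys a recursion over the layers, which makes very deep networks accessible to analysis. For the usual activations, the recursion drives all pairs of distinct inputs to the same correlation.

Agrawal et al. (2020) studied wide networks in which some hidden layers, called "bottlenecks", keep a finite width. They proved that the wide limit is a deep Gaussian process (DGP), and then sent the number of layers after a single bottleneck to infinity. For ReLU with large enough weight variance, the correlations between squared outputs still determine the Gram matrix of the inputs. For tanh and for a sinusoidal activation, the bottleneck leaves no trace. They left open the classification of activations by this "deep post-bottleneck limit".

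The ReLU limit is a weak model, because its kernel has rank one given the bottleneck. Every output is a fixed random multiple of the same positive function of the input. One would like an activation for which the bottleneck yields a richer limit.

In this paper, we show that this is possible only at the price of discontinuity, and we find the price. We first measure the nonlinearity of each layer and sum it over the layers. If the sum is finite, the network separates inputs at infinite depth without any bottleneck. If it is infinite, every limit is a Gaussian process in the norm of the bottleneck activations, plus white noise (Prop. 3). Infinite depth then acts as a second bottleneck, of width one.

Our main theorem (Thm. 4) bounds the white noise from below by the cube of the decorrelation between any two inputs of different limiting variance. It leads to a classification of continuous limits (Thm. 7). When the total nonlinearity is infinite they all have rank one, and they are constant unless the activation resembles a leaky ReLU at almost all large scales.

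We also construct activations that attain the lower bound. A small log-periodic perturbation of ReLU attains the cubic law (Prop. 10). A staircase perturbation of the identity attains the dependence on the weight variance, including the logarithm (Prop. 11). With arbitrarily little white noise, its limiting kernel approximates the *harmonic* mean of the squared norms, which has infinite rank. ReLU gives their *geometric* mean.

## 2 Preliminaries

In this section, we discuss earlier work on large depth and then define the limit that we study.

### 2.1 Deep Gaussian processes at large depth

DGPs were introduced by Damianou and Lawrence (2013), and Pleiss and Cunningham (2021) studied the effect of their width. Duvenaud et al. (2014) and Dunlop et al. (2018) showed that long compositions of GPs can degenerate. For radial basis function kernels, Kozdoba and Mannor (2026) found the exact threshold for collapse to constant functions, and proved convergence to an exchangeable non-Gaussian law on the other side of it. These large-depth limits have infinitely many finite-width layers. Ours has infinitely many infinitely wide layers after the last bottleneck.

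### 2.2 Wide neural networks at large depth

Poole et al. (2016) and Schoenholz et al. (2017) identified the ordered and chaotic phases of the kernel recursion, and Hayou et al. (2019) analyzed the boundary between them. When all inputs have the same variance at every layer, the correlation evolves by a single probability generating function (Daniely et al., 2016). This case is well understood for general activations (Liang and Tran-Bach, 2020; Joudaki and Hofmann, 2024).

A bottleneck takes us outside that case. Its activations have unequal norms, the variances may diverge, and the correlation map changes from layer to layer. Tsuchida et al. (2021) give sufficient conditions for a unique fixed point of the full recursion and apply them to homogeneous activations and to fixed variances. Roberts et al. (2021) single out homogeneous activations as a universality class. Wolinski and Arbel (2022) use log-periodic modulation to build an activation whose variance map has infinitely many stable fixed points. Our examples use this device for a different purpose. We know of no earlier classification of the limits for general activations with unequal and diverging variances, and of no earlier lower bound on their white noise.

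Two of our tools have classical counterparts. The summability condition in Prop. 3 is the criterion of Church (1971) and Lindvall (1974) for branching processes in varying environments. Networks compose the generating functions in the opposite order, so we give a separate proof. Lemma 14 is a stable, derivative-free form of the Gaussian Poincaré inequality on a half-line with a Dirichlet boundary condition.

### 2.3 The deep post-bottleneck limit

Throughout, $\phi:\mathbb R\to\mathbb R$ is continuous and non-constant, and satisfies the linear envelope condition
$$|\phi(x)|\le C_0+M|x| .$$
The bias and weight variances $v_b,v_w$ are positive, and $Z$ denotes a standard normal variable.

Let $z=z(x)\in\mathbb R^H$, with $H\ge2$, be the scaled activations of the last bottleneck at input $x$. We assume nothing about the network before it. Given the bottleneck, the outputs at post-bottleneck depth $D$ are IID centered GPs with kernel $K^{(D)}$, where
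$$K^{(1)}(z,z')=v_b+v_w\,z\cdot z',\qquad K^{(\mu+1)}(z,z')=v_b+v_w\operatorname E[\phi(Y)\phi(Y')].\tag{1}$$
Here $(Y,Y')$ is a centered Gaussian pair whose covariance is $K^{(\mu)}$ evaluated on $(z,z')$. The variances $q_\mu(z)=K^{(\mu)}(z,z)$ satisfy
$$q_{\mu+1}=V(q_\mu),\qquad V(q)=v_b+v_w\operatorname E[\phi(\sqrt q Z)^2].$$
They may diverge, so we allow an arbitrary rescaling of the output.

**Definition 1 (Deep post-bottleneck limit)** *Let $\Omega\subseteq\mathbb R^H\setminus\{0\}$ be open and nonempty. A kernel $K$ is a deep limit on $\Omega$ if $K^{(D)}/A_D\to K$ pointwise on $\Omega\times\Omega$ for some constants $A_D>0$, and $k(z):=K(z,z)>0$ on $\Omega$. Its decorrelation is*
$$\delta(z,z')=1-\frac{K(z,z')}{\sqrt{k(z)k(z')}}.$$
*The limit is analog if the set $k(\Omega)$ has an accumulation point in $(0,\infty)$, and quantized otherwise.*

Agrawal et al. (2020, Sec. 4) treat $\phi(x)=\sqrt2\max(0,x)$. For $v_w>1$, their calculations amount to the analog limit
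$$K(z,z')=\sqrt{k(z)k(z')},\qquad k(z)=\|z\|^2+\frac{v_b}{v_w-1},\tag{2}$$
with $A_D=v_w^D$. For tanh and their sinusoidal activation, $k$ is constant.

**Definition 2 (Total nonlinearity)** *The nonlinearity of a layer with input variance $q$, and the total nonlinearity at $z$, are*
$$\nu(q)=\frac{v_b+v_w\min_a\operatorname E[(\phi(\sqrt qZ)-aZ)^2]}{V(q)},\qquad N(z)=\sum_{\mu\ge1}\nu(q_\mu(z)).$$

Thus $\nu(q)$ is the fraction of the next layer's variance that a linear function of the preactivation does not explain.

## 3 The white noise theorem

In this section, we describe the form of a deep limit, state the lower bound on its white noise, and classify the continuous limits. The proofs are in Appendices A–C.

### 3.1 Statement of main theorem

The total nonlinearity decides whether angles survive.

**Proposition 3 (Only the norm survives)**

*(a) If $N(z)<\infty$, then on the sphere of radius $\|z\|$ the correlations of $K^{(D)}$ converge uniformly to a continuous kernel that is less than $1$ at every pair of distinct points.*

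*(b) If $N=\infty$ on $\Omega$, then every deep limit on $\Omega$ has the form*
$$K(z,z')=\kappa(\|z\|,\|z'\|)+\eta(z)\,k(z)\,\mathbf 1\{z=z'\},\tag{3}$$
*where $\kappa$ is positive semidefinite and $0\le\eta(z)\le1$. The number $\eta(z)$ equals $\delta(z,z')$ for every $z'\in\Omega$ with $z'\ne z$ and $\|z'\|=\|z\|$.*

In case (a), the NNGP with no bottleneck already separates the points of a sphere at infinite depth. In case (b), a bottleneck helps by making $\|z(x)\|$ a random function of $x$. We call $\eta$ the *white noise fraction*.

**Theorem 4 (White noise theorem)** *There is an absolute constant $c>0$ with the following property. Let $K$ be an analog deep limit on $\Omega$, suppose that $N=\infty$ on $\Omega$, and put $\Lambda=v_wM^2$. Then $\Lambda>1$, and for all $z,z'\in\Omega$ with $k(z')<k(z)$,*
$$\eta(z)\ \ge\ c\,\sqrt{\frac{1+\log\Lambda}{\Lambda}}\ \left(\frac{k(z')}{k(z)}\,\delta(z,z')\right)^{3}.\tag{4}$$

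**Remark 5 (Label noise)** Two centered Gaussians with correlation $1-\delta$ have opposite signs with probability $\arccos(1-\delta)/\pi$, which is of order $\sqrt\delta$. Suppose the sign of a limiting output separates $z$ from $z'$ with probability $p$. By (4), it also separates $z$ from any other point of the same norm, however close, with probability at least $c'p^3$. The constant $c'$ depends only on $\Lambda$ and $k(z')/k(z)$.

**Remark 6 (Sharpness)** Proposition 10 shows that the power of $\delta$ in (4) cannot be lowered, for any fixed $\Lambda>2$. Proposition 11 shows that the factor involving $\Lambda$ has the correct order as $\Lambda\to\infty$ with $\delta$ bounded below. We do not claim sharpness in every joint regime of $\delta$ and $\Lambda$.

The theorem balances two effects. The homogeneous part of a layer's nonlinearity reduces a decorrelation $\delta$ at a rate of order $\delta^{3/2}$, and only an inhomogeneous part can restore it. However, once the variance grows geometrically, an inhomogeneous part also pushes very close inputs apart.

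### 3.2 Continuous limits have rank one

The next theorem covers both analog and quantized limits. To measure the distance from $\phi$ to the positively homogeneous functions $ax+b|x|$, which are the leaky ReLUs with arbitrary slopes, put
$$\Delta(q)=\frac1q\min_{a,b}\operatorname E\big[(\phi(\sqrt qZ)-aZ-b|Z|)^2\big].$$

**Theorem 7 (Rank-one barrier)** *Let $K$ be a continuous deep limit on a connected set $\Omega$, and suppose that $N=\infty$ on $\Omega$.*

*(a) $K(z,z')=\sqrt{k(z)k(z')}$ for all $z,z'\in\Omega$.*

*(b) If $K$ is not constant, then $\displaystyle\frac1{\log S}\int_1^S\Delta(q)\,\frac{dq}q\to0$ as $S\to\infty$.*

Given bottleneck activations in $\Omega$, the rescaled outputs therefore converge in distribution to
$$F_i(x)=\zeta_i\sqrt{k(z(x))},\qquad \zeta_1,\zeta_2,\ldots\ \text{IID}\ \mathcal N(0,1).$$
Neither the signs of the outputs nor their ranking depends on $x$. This holds for every bottleneck width $H\ge2$ and every pre-bottleneck architecture.

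Part (b) has a partial converse, which covers leaky ReLU, softplus, ELU, GELU and SiLU.

**Proposition 8 (Activations that behave like ReLU)** *Suppose that $\phi(x)-ax-b|x|$ is bounded, $b\ne0$, and $v_w(a^2+b^2)>1$. Then outside some ball $N=\infty$, and there is a continuous, non-constant deep limit of rank one.*

## 4 A little white noise removes the barrier

In this section, we construct activations that attain the bound of Thm. 4. The proofs are in Appendix D.

### 4.1 Activations with the variance map of ReLU

Let $v_w>1$, and let $\vartheta$ be a non-constant Lipschitz function with period $\frac12\log v_w$. Define
$$\phi_\vartheta(x)=x\cos\vartheta(\log|x|)+|x|\sin\vartheta(\log|x|),\qquad\phi_\vartheta(0)=0.\tag{5}$$
This activation is Lipschitz and has envelope slope $M=\sqrt2$, so $\Lambda=2v_w$. The constant choices $\vartheta\equiv\pi/4$ and $\vartheta\equiv0$ would give normalized ReLU and the identity.

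**Proposition 9 (Existence of the limit)** *For $\phi=\phi_\vartheta$ we have $N=\infty$ everywhere, and $K^{(D)}/v_w^D$ converges to an analog deep limit on $\mathbb R^H\setminus\{0\}$. Its diagonal $k$ is the same as in (2).*

Correlations between the squares of distinct outputs depend on the post-bottleneck kernel only through its diagonal. For a given bottleneck, they therefore cannot distinguish these limits from the ReLU limit.

### 4.2 The cubic law

**Proposition 10 (The exponent 3 is optimal)** *Fix $v_b>0$ and $v_w>1$. Fix $z,z'$ such that $k(z')<k(z)$ and $k(z)/k(z')$ is not an integer power of $v_w$. Let*
$$\vartheta(\tau)=\frac\pi4+a\sin\frac{4\pi\tau}{\log v_w}.$$
*Then, as $a\downarrow0$,*
$$\delta(z,z')=\Theta(a^{4/3}),\qquad \eta(z)=\Theta(a^4).$$

### 4.3 A harmonic mean kernel

**Proposition 11 (The dependence on $\Lambda$ is optimal)** *Fix $v_b>0$ and $0<s_0<s_1$. For every large $v_w$ there is an explicit $\vartheta$ such that, uniformly for $\|z\|,\|z'\|\in[s_0,s_1]$,*
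$$K(z,z')=\frac{2\|z\|^2\|z'\|^2}{\|z\|^2+\|z'\|^2}+O\!\left(\Big(\frac{\log v_w}{v_w}\Big)^{1/4}\right),\qquad \eta(z)=O\!\left(\sqrt{\frac{\log v_w}{v_w}}\right).$$

For example, $\delta(z,z')\to1/5$ when $\|z\|=2\|z'\|$, so this upper bound on $\eta$ matches (4).

The harmonic mean kernel is strictly positive definite on distinct radii, because
$$\frac{2s^2t^2}{s^2+t^2}=2\int_0^\infty e^{-y/s^2}e^{-y/t^2}\,dy .$$
The rank of the radial part $\kappa$ in (3) therefore tends to infinity while the white noise tends to zero.

## 5 Conclusion

When the total nonlinearity is infinite, the ReLU example of Agrawal et al. (2020) cannot be improved within the class of continuous deep limits. All such limits have rank one, and the non-constant ones require an activation that is nearly homogeneous at most large scales. An analog limit can do better only by including white noise, and Thm. 4 gives the amount needed, with optimal dependence on the decorrelation and on the weight variance.

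These results concern the limiting prior. A posterior at large finite depth may concentrate on events whose prior probability vanishes, and we have not studied that effect. The case $v_b=0$, in which the variance can tend to zero, also remains open.

## Appendix A. Only the norm survives

### A.1 Notation

Let $\gamma$ be the standard Gaussian measure. We work in $L^2(\gamma;\mathbb R^2)$, and use the same notation for scalar functions. The coefficients of $g$ in the orthonormal Hermite basis are $\hat g_j$. The Mehler operator
$$T_\rho g(u)=\operatorname E\,g(\rho u+\sqrt{1-\rho^2}\,Z)$$
multiplies $\hat g_j$ by $\rho^j$. Define the unit vectors
$$\psi_q(u)=\frac{(\sqrt{v_b},\ \sqrt{v_w}\,\phi(\sqrt q\,u))}{\sqrt{V(q)}}.$$
We abbreviate $q_\mu=q_\mu(z)$ and $\psi_\mu=\psi_{q_\mu}$. In Appendices A–C, a prime on a layer quantity refers to $z'$. By (1), the correlation $\rho_\mu=1-\delta_\mu$ between $z$ and $z'$ satisfies
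$$\rho_{\mu+1}=\langle\psi_\mu,T_{\rho_\mu}\psi'_\mu\rangle.$$
If $z\ne z'$, then $|\rho_\mu|<1$ for all $\mu$. This follows by induction from the equality case of Cauchy–Schwarz, since $v_b>0$ and $\phi$ is non-constant.

Every $\psi$ has an orthogonal decomposition
$$\psi=\alpha u+\beta|u|+g,\qquad \alpha,\beta\in\mathbb R^2,\tag{6}$$
in which both components of $g$ are orthogonal to $u$ and $|u|$. Put $d(\psi)=\|g\|$ and $\nu(\psi)=|\beta|^2+\|g\|^2$. Then $\nu(\psi_q)=\nu(q)$. We write $d_\mu,\nu_\mu$ for the values at $\psi_\mu$. The even part $\psi^e$ of $\psi$ satisfies $\|\psi^e\|^2\le\nu(\psi)$.

For $0<\varepsilon<2$ and $\rho=1-\varepsilon$, define
$$Q_\varepsilon(\psi)=\frac{\langle\psi,(\rho-T_\rho)\psi\rangle}{\varepsilon}=-|\hat\psi_0|^2+\sum_{j\ge2}m_j|\hat\psi_j|^2,\qquad m_j=\rho+\dots+\rho^{j-1}.\tag{7}$$
It is nonincreasing in $\varepsilon$ on $(0,1]$. For unit vectors $\psi,\psi'$, polarization gives
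$$\rho-\langle\psi,T_\rho\psi'\rangle=\frac\varepsilon2\big(Q_\varepsilon(\psi)+Q_\varepsilon(\psi')\big)+\frac12\langle\psi-\psi',T_\rho(\psi-\psi')\rangle.\tag{8}$$

Finally, let $p_{\mu j}=|\hat\psi_{\mu,j}|^2$ and $f_\mu(x)=\sum_jp_{\mu j}x^j$. This is a non-constant probability generating function with $p_{\mu1}=1-\nu_\mu$. Set $P_1(x)=x$, $P_{\mu+1}=f_\mu\circ P_\mu$ and $\eta_\mu=1-P_\mu(0)$. Then
$$0<\eta_\mu\le1,\qquad \frac{\eta_{\mu+1}}{\eta_\mu}=1+Q_{\eta_\mu}(\psi_\mu).\tag{9}$$

### A.2 Loss of angles

**Lemma 12 (Forgetting)** *If $\sum_\mu\nu_\mu=\infty$, then $P_\mu(y_1)-P_\mu(0)\to0$ for every $y_1\in[0,1)$.*

**Proof** Put $x_\mu=P_\mu(0)$ and $y_\mu=P_\mu(y_1)$. Write $y_\mu=(1-t_\mu)x_\mu+t_\mu$ with $t_\mu\in[0,1)$, so that $y_\mu-x_\mu=t_\mu\eta_\mu$.

Drop the index $\mu$ and set $B_j=(1-t)x^j+t-y^j$. Then $B_0=B_1=0$, and for $j\ge1$,
$$B_{j+1}-B_j=(1-t)\eta\,(y^j-x^j)\ge t(1-t)\eta^2jx^{j-1}.$$
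Hence, for $j\ge2$,
$$B_j\ge t(1-t)\eta^2\sum_{a,b\ge0,\ a+b\le j-2}x^{a+b}\ \ge\ \tfrac14t(1-t)(1-x^j)^2 .$$
The last step holds because the sum contains the $j(j-1)/2\ge j^2/4$ largest of the $j^2$ terms of $(\sum_{a<j}x^a)^2$.

Since $\sum_jp_{\mu j}B_j=(t_\mu-t_{\mu+1})\eta_{\mu+1}$, the sequence $t_\mu$ is nonincreasing. If it tends to $0$, we are done. Otherwise $t_\mu(1-t_\mu)\ge c_0>0$ for all $\mu$, and Jensen's inequality gives
$$\eta_{\mu+1}^2\le\sum_jp_{\mu j}(1-x_\mu^j)^2\le(1-\nu_\mu)\eta_\mu^2+\frac4{c_0}(t_\mu-t_{\mu+1}).$$
The last term is summable and $\sum\nu_\mu=\infty$, so $\eta_\mu\to0$. ∎

**Proof of Prop. 3** (a) On the closed unit disk, $|f_\mu(x)-x|\le2\nu_\mu$. So $P_\mu$ converges uniformly there to a probability generating function $P$. On $[0,1]$ we have $1-f_\mu(x)\ge(1-p_{\mu0})(1-x)$, where $p_{\mu0}<1$ and $p_{\mu0}\le\nu_\mu$. Thus $P(0)<1$, and hence $P(x)<1$ for $x\in(-1,1)$. On the sphere, $\rho_\mu=P_\mu(\rho_1)$, which proves (a).

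(b) For radii $s=\|z\|$ and $s'=\|z'\|$, define
$$P_1^{ss'}(x)=x,\qquad P^{ss'}_{\mu+1}=\sum_j(\hat\psi_{\mu,j}\cdot\hat\psi'_{\mu,j})\,(P_\mu^{ss'})^j.$$
Then $\rho_\mu=P_\mu^{ss'}(\rho_1)$ and $P^{ss}_\mu=P_\mu$. By induction and the Schur product theorem, each Taylor coefficient of $P_\mu^{ss'}$ is a positive semidefinite kernel in $(s,s')$. On the diagonal the coefficients sum to $1$. For $|x|<1$, Cauchy–Schwarz and Lemma 12 therefore give
$$|P_\mu^{ss'}(x)-P_\mu^{ss'}(0)|^2\le P_\mu(|x|)-P_\mu(0)\to0.$$
So $P_\mu^{ss'}(0)\to1-\delta(z,z')$ whenever $z\ne z'$. Since $\Omega$ is open and $H\ge2$, this applies also with $s=s'$, and shows that $\eta(z):=\lim\eta_\mu$ exists. Equation (3) follows with $\kappa(s,s')=\sqrt{k(z)k(z')}\,\lim P_\mu^{ss'}(0)$. ∎

## Appendix B. The white noise theorem

We first outline the proof. The central quantity is the ratio of $\sum d_\mu^2$ to $\sum\nu_\mu$, which is the share of the nonlinearity that is not homogeneous. Lemma 15 shows that this share must be at least of order $\delta^{3/2}$ to sustain a decorrelation $\delta$.

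For the opposite bound, Lemma 14 shows that inhomogeneity amplifies small decorrelations, provided the even part of $\psi_\mu$ is small near the origin. The behavior of $\psi_\mu$ near the origin is what an earlier layer, with a smaller variance, sees at its own scale. Lemma 16 shows that the variances grow geometrically, so each earlier layer is used in this way at most twice. Lemma 17 then bounds the share by a multiple of $\sqrt\eta$.

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line.

### B.1 Inequalities for one layer

**Lemma 13 (Smoothing a kink)** *Let $0<\varepsilon<2$, $\rho=1-\varepsilon$ and $J_\varepsilon=(T_\rho-\rho)|u|$. Then*
$$c\,\varepsilon^{3/2}\le\langle|u|,J_\varepsilon\rangle\le C\varepsilon^{3/2},\qquad\|J_\varepsilon\|^2\le C\varepsilon^{3/2}.$$
*If $\varepsilon\le1/2$, then $0\le J_\varepsilon(u)\le C\sqrt\varepsilon\,e^{-u^2/(16\varepsilon)}$.*

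**Proof** With $\rho=\cos\theta$, the arc-cosine formula (Cho and Saul, 2009) gives
$$\langle|u|,J_\varepsilon\rangle=\frac2\pi(\sin\theta-\theta\cos\theta)=\frac2\pi\int_0^\theta t\sin t\,dt.$$
This is of order $\theta^3$, and hence of order $\varepsilon^{3/2}$.

For $\varepsilon\le1/2$, put $\sigma^2=1-\rho^2\le2\varepsilon$. Then $J_\varepsilon(u)=2\sigma\operatorname E(Z-\rho|u|/\sigma)_+$, and $\operatorname E(Z-x)_+\le e^{-x^2/2}$ for $x\ge0$. This gives the pointwise bound and, after integration, the norm bound. For $\varepsilon>1/2$, use $\|J_\varepsilon\|\le2$. ∎

Since $(T_\rho-\rho)u=0$, the decomposition (6) gives
$$\varepsilon Q_\varepsilon(\psi)=\varepsilon Q_\varepsilon(g)-2\beta\cdot\!\int J_\varepsilon\, g\,d\gamma-|\beta|^2\langle|u|,J_\varepsilon\rangle.\tag{10}$$

**Lemma 14 (Poincaré inequality with a hole)** *For every $\psi\in L^2(\gamma;\mathbb R^2)$, $0<\varepsilon\le1/10$ and $0<r\le1$,*
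$$Q_\varepsilon(\psi)\ \ge\ c\,d(\psi)^2-C\Big(r+\frac\varepsilon r\Big)\nu(\psi)-\frac C{r^2}\int_0^r|\psi^e(u)|^2\,du .$$

**Proof** Put
$$\mathcal E=\sum_j\min(j+1,1/\varepsilon)\,|\hat g_j|^2\ge d(\psi)^2,\qquad \omega=r+\frac\varepsilon r\ge2\sqrt\varepsilon,\qquad h^2=\frac1r\int_0^r|\psi^e|^2du.$$
We bound the three terms of (10) after dividing by $\varepsilon$.

*First term.* We have $\hat g_1=0$. The function $|u|$ has norm $1$ and mean $\sqrt{2/\pi}$. Orthogonality to it and Cauchy–Schwarz give
$$|\hat g_0|^2\le\Big(\frac\pi2-1\Big)\sum_{j\ge2}|\hat g_j|^2\le0.6\sum_{j\ge2}|\hat g_j|^2.$$
For $j\ge2$, we have $m_j\ge0.9$ and $m_j\ge c\min(j+1,1/\varepsilon)$. By (7), $Q_\varepsilon(g)\ge c_1\mathcal E$ for an absolute constant $c_1>0$.

*Second term.* Let $\ell=\varepsilon^{-1}\int J_\varepsilon g\,d\gamma$. Only the even part $g^e$ contributes to it. Split $g^e=g_<+g_>$ into Hermite degrees at most $1/\varepsilon$ and greater than $1/\varepsilon$. Then $\|\partial_ug_<\|^2\le\mathcal E$ and $\|g_>\|^2\le\varepsilon\mathcal E$. By Cauchy–Schwarz,
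$$|g_<(u)-g_<(0)|\le C\sqrt{\mathcal E|u|}\;e^{u^2/4}.$$
We use the pointwise bound of Lemma 13 for $g_<$ and its norm bound for $g_>$, and obtain
$$|\ell|\le C|g_<(0)|+C\varepsilon^{1/4}\sqrt{\mathcal E}.$$
Next, take the root mean square over $u\in[0,r]$ of the identity
$$g_<(0)=\big(g_<(0)-g_<(u)\big)+\psi^e(u)-\beta|u|-g_>(u).$$
This gives $|g_<(0)|\le C\sqrt{r\mathcal E}+h+r|\beta|+C\sqrt{\varepsilon\mathcal E/r}$. Hence $|\ell|\le C(\sqrt{\omega\mathcal E}+h+r|\beta|)$, and by Young's inequality,
$$2|\beta||\ell|\le\frac{c_1}2\mathcal E+C\omega|\beta|^2+\frac{Ch^2}r.$$

*Third term.* By Lemma 13, its size is at most $C\sqrt\varepsilon|\beta|^2\le C\omega|\beta|^2$.

Adding the three bounds and using $|\beta|^2\le\nu(\psi)$ proves the lemma. ∎

For $0<\lambda\le1$, let $U_\lambda g(u)=g(\lambda u)/\lambda$. This operator fixes $u$ and $|u|$. Its norm is at most $\lambda^{-3/2}$, since the density of $\mathcal N(0,\lambda^2)$ is at most $1/\lambda$ times that of $\gamma$.

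**Lemma 15 (Two variances)** *Let $0<q'\le q$, $\lambda=\sqrt{q'/q}$, $0<\delta<2$ and $\rho=1-\delta$. Then*
$$\langle\psi_q,T_\rho\psi_{q'}\rangle-\rho\ \ge\ c\,\delta^{3/2}\nu(\psi_q)-C\lambda^{-3}d(\psi_q)^2.$$

**Proof** By (10), Lemma 13 and Young's inequality, every $\psi$ satisfies
$$-\delta Q_\delta(\psi)\ge c\,\delta^{3/2}|\beta|^2-C\delta^{3/4}|\beta|\,d(\psi)-2d(\psi)^2\ge c\,\delta^{3/2}\nu(\psi)-Cd(\psi)^2.$$
Write $d=d(\psi_q)$. The vector $\psi_{q'}$ is the normalization of $U_\lambda\psi_q$, so
$$\|\psi_{q'}-\psi_q\|\le2\|U_\lambda\psi_q-\psi_q\|\le4\lambda^{-3/2}d.$$
In particular $d(\psi_{q'})\le5\lambda^{-3/2}d$. Substituting these bounds into (8) proves the lemma. ∎

### B.2 Summing over the layers

For the rest of this appendix, $K,z,z'$ are as in Thm. 4, and $R_\mu=q_{\mu+1}/q_\mu$.

**Lemma 16 (Geometric growth)** *We have $1<\liminf R_\mu\le\limsup R_\mu\le\Lambda$ and $R_{\mu+1}-R_\mu\to0$.*

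**Proof** The formula
$$V(q)=v_b+\frac{v_w}{\sqrt{2\pi q}}\int\phi(x)^2e^{-x^2/(2q)}\,dx$$
extends $V$ holomorphically to the sector $|\arg q|<\pi/3$. There $\operatorname{Re}(1/q)\ge1/(2|q|)$, so $|V(q)|=O(1+|q|)$. Since $q_\mu\ge v_b$, the functions $W_\mu(t)=V(q_\mu t)/q_\mu$ are locally uniformly bounded on the sector. In particular, $R_\mu=W_\mu(1)$ is bounded.

For any $z''\in\Omega$, the ratios $t_\mu=q_\mu(z'')/q_\mu$ converge to $t=k(z'')/k(z)$, and $W_\mu(t_\mu)=R_\mu t_{\mu+1}$. By equicontinuity,
$$W_\mu(t)-R_\mu t\to0.\tag{11}$$
These values of $t$ have an accumulation point in the sector, because $K$ is analog. By Vitali's theorem, (11) holds locally uniformly on the whole sector and may be differentiated.

For every $t>0$ we now have $v_b/q_\mu\le W_\mu(t)=R_\mu t+o(1)$. Hence $q_\mu\to\infty$, and the linear envelope gives $\limsup R_\mu\le\Lambda$.

Every large $q$ lies in $[q_\mu,q_{\mu+1})$ for some large $\mu$. For that $\mu$ we have $R_\mu>1$, and (11) shows that the derivative of $V$ at $q$ is $R_\mu+o(1)>0$. So $V$ is increasing near infinity, and $q_\mu$ is eventually increasing. By (11) again,
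$$R_{\mu+1}=W_\mu(R_\mu)/R_\mu=R_\mu+o(1).$$

Finally, $q'_\mu\to\infty$ too. Choose a large $\mu_0$ and then $m\geq1$ with $q_{\mu_0}\le q'_{\mu_0+m}$. By monotonicity, $q_\mu\le q'_{\mu+m}$ for all $\mu\ge\mu_0$. Therefore
$$\liminf R_\mu^m=\liminf\frac{q_{\mu+m}}{q_\mu}\ge\frac{k(z)}{k(z')}>1.\qquad∎$$

**Lemma 17 (White noise controls inhomogeneity)** *With $\xi=\sqrt{(1+\log\Lambda)/\Lambda}\le1$,*
$$\limsup_{D\to\infty}\frac{\sum_{\mu\le D}d_\mu^2}{\sum_{\mu\le D}\nu_\mu}\le C\sqrt{\frac{\eta(z)}\xi}.$$

**Proof** Fix $\varepsilon>\eta(z)$ and put $r_0=\sqrt{\varepsilon/\xi}$. It suffices to bound the left side by $Cr_0$. Since $d_\mu^2\le\nu_\mu$, we may assume that $r_0$ is below a small absolute constant. In particular, $\varepsilon\le r_0^2\le1/10$. All statements below are for large $\mu$.

*An earlier layer.* Let $\bar\mu<\mu$ be the last index with $q_{\bar\mu}\le r_0^2q_\mu$, and put $\tau^2=q_{\bar\mu}/q_\mu$. By Lemma 16, $\mu-\bar\mu$ is bounded, $R_{\bar\mu}/R_\mu\to1$, and
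$$\frac{r_0^2}{2\Lambda}\le\tau^2\le r_0^2.$$
The nondecreasing map $\mu\mapsto\bar\mu$ takes each value at most twice. Indeed, equal values at $\mu$ and $\mu+2$ would give $R_\mu R_{\mu+1}<R_{\bar\mu}$, which Lemma 16 excludes.

*The hole.* We have $\psi_\mu(\tau u)=\sqrt{q_{\bar\mu+1}/q_{\mu+1}}\;\psi_{\bar\mu}(u)$, and so
$$\|\psi_\mu^e(\tau\,\cdot)\|^2\le2\tau^2\nu_{\bar\mu}.$$
Set $w=\sqrt{1+2\log(r_0/\tau)}\ge1$ and $r=w\tau$. As a function of $\tau\in(0,r_0]$, $r$ is increasing. Thus $r_0\xi/\sqrt2\le r\le r_0$, which gives $r+\varepsilon/r\le3r_0$. Since $e^{w^2/2}=\sqrt e\,r_0/\tau$, we also have
$$\int_0^r|\psi_\mu^e(u)|^2du=\tau\int_0^w|\psi^e_\mu(\tau v)|^2dv\le C\tau^3e^{w^2/2}\nu_{\bar\mu}\le Cr_0\,r^2\,\nu_{\bar\mu}.$$

*Summation.* Since $\eta_\mu\to\eta(z)<\varepsilon$, monotonicity of $Q$ and Lemma 14 give
$$Q_{\eta_\mu}(\psi_\mu)\ge Q_\varepsilon(\psi_\mu)\ge c\,d_\mu^2-Cr_0(\nu_\mu+\nu_{\bar\mu}).$$
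For $0\le x\le1$ and $0\le y\le1/2$, we have $\log(1+x-y)\ge x/2-2y$. As $r_0$ is small, (9) yields
$$\log\eta_{\mu+1}-\log\eta_\mu\ge c\,d_\mu^2-Cr_0(\nu_\mu+\nu_{\bar\mu}).$$
The partial sums of the left side are bounded above, because $\eta_\mu\le1$. Each $\bar\mu$ occurs at most twice, so
$$\sum_{\mu\le D}d_\mu^2\le Cr_0\sum_{\mu\le D}\nu_\mu+O(1).$$
The lemma follows because $\sum\nu_\mu=\infty$. ∎

**Proof of Thm. 4** Lemma 16 gives $\Lambda>1$. Put $\lambda_\mu=\sqrt{q'_\mu/q_\mu}$, which tends to $\lambda=\sqrt{k(z')/k(z)}<1$. For large $\mu$, Lemma 15 gives
$$\rho_{\mu+1}-\rho_\mu\ge c\,\delta_\mu^{3/2}\nu_\mu-C\lambda_\mu^{-3}d_\mu^2.$$
The partial sums of the left side are bounded. Sum up to $D$, divide by $\sum_{\mu\le D}\nu_\mu$, and apply Lemma 17. This gives
$$\delta(z,z')^{3/2}\le C\lambda^{-3}\sqrt{\eta(z)/\xi},$$
and squaring gives (4). ∎

## Appendix C. Continuous limits have rank one

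In this appendix, constants may depend on $\phi,v_b,v_w,z,z'$, but not on the layer. Theorem 4 does not apply when $k$ is constant, so we treat that case first.

**Lemma 18 (Equal limiting variances)** *Let $K$ be a deep limit with $N=\infty$ on $\Omega$. If $k(z)=k(z')$ and $\eta(z)=\eta(z')=0$, then $\delta(z,z')\notin(0,1)$.*

**Proof** Suppose that $\delta(z,z')\in(0,1)$. Choose $a\in(0,1)$ with $0<\rho_\mu\le a^2$ for large $\mu$, and put $n_\mu=\nu_\mu+\nu'_\mu$.

*Step 1.* We show that
$$\|T_a(\psi_\mu-\psi'_\mu)\|^2=o(n_\mu).\tag{12}$$
Let $(Y,Y')$ be standard normals with correlation $a$. The integral kernel of $\lambda T_aU_\lambda$ is the density of $(Y,\lambda Y')$ with respect to $\gamma\otimes\gamma$. At $\lambda=1$ the covariance matrix has eigenvalues $1\pm a\in(0,2)$. By dominated convergence, the density is therefore continuous in $L^2(\gamma\otimes\gamma)$ at $\lambda=1$. Hence $T_a(U_\lambda-I)\to0$ in operator norm as $\lambda\uparrow1$.

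At a given layer we may assume, by symmetry, that $\lambda_\mu=\sqrt{q'_\mu/q_\mu}\le1$. We have $\lambda_\mu\to1$, and $U_{\lambda_\mu}\psi_\mu=b\,\psi_\mu'$ with $b=\lambda_{\mu+1}/\lambda_\mu\to1$. Put $e=(U_{\lambda_\mu}-I)\psi_\mu$. Since $U_\lambda$ fixes $u$,
$$\|e\|=O(\sqrt{\nu_\mu}),\qquad \|T_ae\|=o(\sqrt{\nu_\mu}).$$
In particular $|\hat e_1|=o(\sqrt{\nu_\mu})$, so
$$b^2-1=2\langle\psi_\mu,e\rangle+\|e\|^2=o(\sqrt{\nu_\mu})+O(\nu_\mu).$$
Also $b-1=o(1)$. The inequality $\min(x,y)\le\sqrt{xy}$ then gives $b-1=o(\sqrt{\nu_\mu})$. As $\psi'_\mu-\psi_\mu=e-(b-1)\psi'_\mu$, this proves (12).

*Step 2.* Put $X_\mu=Q_{\delta_\mu}(\psi_\mu)$ and $X'_\mu=Q_{\delta_\mu}(\psi'_\mu)$. By (7), (8) and (12),
$$X_\mu-X'_\mu\to0,\qquad \frac{\delta_{\mu+1}}{\delta_\mu}-1=\frac{X_\mu+X'_\mu}2+o(n_\mu).$$
Hence $X_\mu,X_\mu'\to0$. Since $x-1\ge\log x$ and $\delta_\mu$ has a positive limit, we also get
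$$\sum_{\mu\le D}(X_\mu+X'_\mu)\ge-o\Big(\sum_{\mu\le D}n_\mu\Big).\tag{13}$$

*Step 3.* Let $s_\mu=\sum_{j\ge2}p_{\mu j}$, so that $\nu_\mu=p_{\mu0}+s_\mu$. For large $\mu$, the weights in (7) satisfy $0\le m_j\le1/\delta_\mu$. Thus $|X_\mu|\le C\nu_\mu$ and $\nu_\mu+X_\mu\le Cs_\mu$. Moreover $\eta_\mu\le\delta_\mu/2$, so $Q_{\eta_\mu}(\psi_\mu)\ge X_\mu+\delta_\mu s_\mu/2$. By (9),
$$\log\frac{\eta_{\mu+1}}{\eta_\mu}\ge X_\mu-X_\mu^2+c\,s_\mu\ge(1+c_2)X_\mu+(c_2-o(1))\nu_\mu$$
for some $c_2>0$. The same inequality holds at $z'$ with the same $c_2$.

Add the two inequalities and sum over $\mu$. The left side is bounded above, while by (13) the right side tends to infinity. This is a contradiction. ∎

**Proof of Thm. 7** Continuity and Prop. 3(b) give $\eta=0$ on $\Omega$.

Suppose that $k$ is constant. The continuous function $\delta$ vanishes on the diagonal of the connected set $\Omega\times\Omega$, and by Lemma 18 it omits $(0,1)$. So $\delta\equiv0$ and $K$ is constant.

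Suppose that $k$ is not constant. Then $k(\Omega)$ is a nontrivial interval, so $K$ is analog. Theorem 4 gives $\delta(z,z')=0$ whenever $k(z)\ne k(z')$. Having correlation $1$ is transitive, so passing through a third point gives the same conclusion for the remaining pairs. This proves (a).

For (b), choose $z,z'$ with $k(z')<k(z)$. Lemma 17 gives $\sum_{\mu\le D}d_\mu^2=o(D)$. By definition, $v_w\Delta(q_\mu)\le R_\mu d_\mu^2$. The bound on the norm of $U_\lambda$ gives $\Delta(q)\le R_{\mu-1}^{3/2}\Delta(q_\mu)$ for $q_{\mu-1}\le q\le q_\mu$. Hence
$$\int_1^{q_D}\Delta(q)\,\frac{dq}q=o(D).$$
By Lemma 16, $\log q_D$ is of order $D$ and has bounded increments, which proves (b). ∎

**Proof of Prop. 8** Put $R=v_w(a^2+b^2)>1$. The triangle inequality in $L^2(\gamma)$ gives $\sqrt{V(q)}=\sqrt{Rq}+O(1)$, uniformly in $q$. So $\sqrt{q_D(z)/R^D}$ converges uniformly in $z$, and its limit $\sqrt{k(z)}$ differs from $\sqrt{q_1(z)/R}$ by a bounded amount. Thus $k$ is continuous and tends to infinity with $\|z\|$.

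Where $k>0$, we have $\psi_\mu\to(0,\,au+b|u|)/\sqrt{a^2+b^2}$. Hence $d_\mu\to0$ and $\nu_\mu\to b^2/(a^2+b^2)>0$, so $N=\infty$. For two such points, Lemma 15 gives $\delta_{\mu+1}\le\delta_\mu-c\,\delta_\mu^{3/2}+o(1)$. This forces $\delta_\mu\to0$. ∎

## Appendix D. A little white noise removes the barrier

Let $\phi=\phi_\vartheta$ and $\chi_s(u)=\phi(su)/s$. Write $s=\sqrt{k(z)}$ and $t=\sqrt{k(z')}$, with $k$ as in (2). In this appendix, a prime on a function denotes its derivative.

**Proof of Prop. 9** Equation (5) gives $\phi(\sqrt{v_w}\,x)=\sqrt{v_w}\,\phi(x)$ and, almost everywhere,
$$\phi(x)^2+\phi(-x)^2=2x^2,\qquad\phi'(x)^2+\phi'(-x)^2=2+2\vartheta'(\log|x|)^2.$$
Therefore
$$\|\chi_s\|=1,\qquad\|\chi_s'\|^2=1+\operatorname E[\vartheta'(\log(s|Z|))^2]>1.\tag{14}$$
It follows that $V(q)=v_b+v_wq$ and $q_\mu=v_w^\mu k(z)-v_b/(v_w-1)$. The scaling relation then gives $\psi_\mu\to(0,\chi_s)$. By (14), $\chi_s$ is not linear, so $N(z)=\infty$.

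Let $z\ne z'$. The correlation maps of the layers converge uniformly on the closed unit disk to
$$f_{st}(x)=\sum_j\hat\chi_{s,j}\hat\chi_{t,j}x^j,$$
and likewise for the pairs $(s,s)$ and $(t,t)$. Since $f'_{ss}(1)=\|\chi_s'\|^2>1$, and the same holds for $t$, there is $b_0\in(0,1)$ with $f_{ss}(b_0)<b_0$ and $f_{tt}(b_0)<b_0$. These inequalities also hold for the layer maps from some layer $\mu_0$ on. By convexity, they extend to every $b\in[b_0,1)$.

Choose such a $b$ with $b\ge|\rho_{\mu_0}|$. By Cauchy–Schwarz, $|f_{st}(x)|^2\le f_{ss}(|x|)f_{tt}(|x|)$, and similarly for the layer maps. So $f_{st}$ and all layer maps from $\mu_0$ on send the closed disk of radius $b$ into its interior. By the Schwarz–Pick lemma, the iterates of $f_{st}$ converge uniformly on that disk to a unique fixed point $\rho$. The sequence $\rho_\mu$ stays in the disk, and $\rho_{\mu+m}-f_{st}^{\circ m}(\rho_\mu)\to0$ for every fixed $m$. Hence $\rho_\mu\to\rho$. ∎

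The proof shows that, for $z\ne z'$, the number $\rho=1-\delta(z,z')$ lies in $(-1,1)$ and satisfies
$$\rho=\langle\chi_s,T_\rho\chi_t\rangle.\tag{15}$$
Taking $s=t$ gives $\eta(z)>0$ and $Q_{\eta(z)}(\chi_s)=0$.

**Proof of Prop. 10** Constants here do not depend on $a$. Let $p=(u+|u|)/\sqrt2$ be the normalized ReLU. By (5) and (14), $\|\chi_s-p\|$ and $\|\chi_s'-p'\|$ are $O(a)$, and $\|\chi'_s\|^2=1+O(a^2)$.

For $0<\varepsilon\le1$, the formula
$$[g]_\varepsilon^2=\|g'\|^2-\|g\|^2-Q_\varepsilon(g)=\sum_{j\ge2}(j-1-m_j)\,\hat g_j^2$$
defines a seminorm with $[g]_\varepsilon\le\|g'\|$. By Lemma 13, $[p]_\varepsilon^2=-Q_\varepsilon(p)$ is of order $\sqrt\varepsilon$. The triangle inequality therefore gives
$$c\sqrt\varepsilon-Ca^2\le-Q_\varepsilon(\chi_s)\le C\sqrt\varepsilon+Ca^2,\tag{16}$$
and the same bounds for $\chi_t$. Taking $\varepsilon=\eta(z)$ yields $\eta(z)=O(a^4)$.

Now let $\delta=\delta(z,z')$ and $\rho=1-\delta$. By (15), $\langle p,(T_\rho-\rho)p\rangle=O(a)$, so $\delta\to0$ by Lemma 13. Expanding (5) in $a$ gives $\chi_s-\chi_t=aw+O(a^2)$ in $L^2(\gamma)$, where
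$$w(u)=\frac{|u|-u}{\sqrt2}\left(\sin\frac{4\pi\log(s|u|)}{\log v_w}-\sin\frac{4\pi\log(t|u|)}{\log v_w}\right).$$
We have $w\ne0$, because $s^2/t^2$ is not an integer power of $v_w$. Since $T_\rho w\to w$, equations (8) and (15) give
$$-\delta\big(Q_\delta(\chi_s)+Q_\delta(\chi_t)\big)=(\|w\|^2+o(1))\,a^2.$$
By (16), $\delta^{3/2}=\Theta(a^2)$. Theorem 4 then supplies the matching lower bound on $\eta(z)$. ∎

**Proof of Prop. 11** Constants here depend only on $s_0,s_1,v_b$. Put
$$L=\sqrt{v_w},\qquad r=\frac{12s_1\sqrt{\log L}}L.$$
For large $L$ we have $s^2=\|z\|^2+O(L^{-2})$, and similarly for $t$, so $s,t\in[s_0,2s_1]$.

*The activation.* Let $G$ be the even continuous function that equals $1$ on $[r,Lr/2]$, rises linearly from $1$ to $L$ on $[Lr/2,Lr]$, and satisfies $G(Lx)=LG(x)$. It is nondecreasing in $|x|$, and $0\le G(x)\le|x|/r$. Define
$$\vartheta(\log|x|)=\arcsin\frac{r^3G(x)}{|x|}.$$
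The argument of the arcsine lies in $[0,r^2]$. For large $L$, the function $\vartheta$ is Lipschitz and non-constant, with period $\log L$.

*The fixed point equation.* Write $\chi_s=u+y_s+r^3g_s$. Here $g_s(u)=G(su)/s$ is even, and $y_s$ is odd with $|y_s(u)|\le r^4|u|$. The identity $\|\chi_s\|=1$ gives
$$2\langle u,y_s\rangle=-r^6\|g_s\|^2+O(r^8).$$
Since $T_\rho$ preserves parity, (15) reads
$$0=\rho\,\langle u,y_s+y_t\rangle+r^6\langle g_s,T_\rho g_t\rangle+O(r^8).$$
Dividing by $r^6$, we obtain
$$\frac\rho2\big(\|g_s\|^2+\|g_t\|^2\big)=\langle g_s,T_\rho g_t\rangle+O(r^2).\tag{17}$$

*Its solution.* Write $g_s=(1+e_s)/s$. The function $e_s$ vanishes when $r\le s|u|\le Lr/2$, so
$$\|e_s\|^2\le\Pr(s|Z|\le r)+\frac{s^2}{r^2}\operatorname E\big[Z^2\,\mathbf 1\{|Z|\ge3\sqrt{\log L}\}\big]=O(r).$$
Equation (17) now gives
$$\rho=\frac{2st}{s^2+t^2}+O(\sqrt r).$$
As $K(z,z')=st\rho$ for $z\ne z'$ and $K(z,z)=s^2$, this proves the formula for $K$.

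When $s=t$, the operator $I-T_\rho$ annihilates constants, and (17) becomes
$$(1-\rho)\,\|1+e_s\|^2=\langle e_s,(I-T_\rho)e_s\rangle+O(r^2)=O(r).$$
Hence $\eta(z)=O(r)$, and $r$ is of order $\sqrt{(\log v_w)/v_w}$. ∎
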